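# A Tuning-free Rank Lasso Beyond Square-root Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rank Lasso of Wang, Peng, Bradic, Li and Wu (2020) estimates a $q$-sparse regression vector at the rate $\sqrt{q\log p/n}$, with a simulated tuning parameter and no moment assumption. Its guarantee is confined to $q\lesssim\sqrt{n/\log p}$. We show that it can fail on an orthogonal design once $q\ge4\sqrt n$, even without noise, and we remove this limitation by adding an unbounded, barely square integrable term to the Wilcoxon scores. The new estimator is still a single linear program, tuning-free and scale equivariant. Under the same design conditions, it satisfies a finite-sample error bound for every error distribution whenever $q\log p\,\log^2(eq)\lesssim n$. The bound contains the earlier one up to numerical constants, and gives the Lasso rate over this whole range when the errors have more than two moments. For tail index $\nu<2$ and $q\ge\sqrt n$, it gives the rate $q^{-1/2}(q^2/n)^{1/\nu}$ up to logarithms. We prove that no $L_1$ penalized, permutation invariant convex loss improves on this rate by more than logarithms, however it is tuned. We also prove a corresponding statistical query lower bound.

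KEY WORDS: Heavy-tailed error, High dimension, Lower bound, Rank scores, Restricted eigenvalue, Tuning parameter.

## 1 Introduction

We observe

$$Y=X\beta_0+\epsilon,\tag{1}$$

where $X$ is a fixed $n\times p$ matrix with rows $x_i^\top$, the vector $\beta_0$ has at most $q\ge1$ nonzero entries, and the errors are independent with a common distribution function $F$. The goal is to estimate $\beta_0$ when $p$ may far exceed $n$, with no knowledge of $q$ or $F$.

For Gaussian errors, Lasso attains the $L_2$ rate $\sqrt{q\log p/n}$ under a restricted eigenvalue condition (Bickel et al., 2009). Wang et al. (2020) obtained this rate without moments and without tuning, by penalizing the dispersion function of Jaeckel (1972) with Wilcoxon scores. Their Theorem 1 assumes a bounded design and a restricted eigenvalue condition. It also assumes that the density of $\epsilon_1-\epsilon_2$ is bounded below on an interval of length of order $q\sqrt{\log p/n}$. A density integrates to one, so this last assumption forces

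$$q\lesssim\sqrt{n/\log p}.\tag{2}$$

The method has since been extended to low-rank matrices (Cui et al., 2023), smoothed losses (Zhou et al., 2024) and group penalties (Lin et al., 2025). The fixed-design theorem of Lin et al. retains the restriction. Tu et al. (2026) treat general bounded scores when $p$ is much smaller than $n$.

There are two established ways around (2). The first is to assume more about the design, so that $X\gamma$ is spread over many observations for every nearly sparse $\gamma$. Examples are the restricted nonlinearity condition of Belloni and Chernozhukov (2011) and the spread condition of d'Orsi et al. (2021). Bounded orthogonal designs need not have this property.

The second is to assume more about the errors. The error bound for square-root Lasso (Belloni et al., 2011, 2014) is proportional to the empirical standard deviation of the errors, which is of order $n^{1/\nu-1/2}$ for tail index $\nu<2$. Adaptive Huber regression (Sun et al., 2020) pays a factor $(n/\log p)^{1/\nu-1/2}$ under $\nu\in(1,2]$ moments. It allows heteroscedastic errors, but it requires tuning, and its fixed-design theorem again assumes (2). For Cauchy errors, neither bound gives consistency at any sparsity.

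This paper keeps the design conditions of Wang et al. (2020), drops their condition on $F$, and changes only the rank scores.

- Theorem 1 bounds the error for every $F$, up to nearly linear sparsity. The distribution enters through one explicit functional of its quantiles.

- With more than two moments, the rate is $\sqrt{q\log p/n}$ throughout. With tail index $\nu<2$, the estimator is consistent up to $q\approx n^{2/(4-\nu)}$, ignoring logarithms. For Cauchy errors this is $n^{2/3}$.

- The change of scores is necessary (Proposition 1). Up to logarithms, the heavy-tail rate is matched by lower bounds for all $L_1$ penalized, permutation invariant convex losses (Theorem 2) and for statistical query algorithms (Theorem 3).

Several ingredients are borrowed. Unbounded square integrable scores are classical in rank theory (Hájek and Šidák, 1967). Sorted weights on an outlier vector were used by Minsker et al. (2024) for errors with finite variance. The simulated tuning parameter and the empirical process treatment of the Wilcoxon loss come from Wang et al. (2020); see also Belloni and Chernozhukov (2011). The lower bounds use the Dirac comb of Donoho and Stark (1989) and the average correlation method of Feldman et al. (2017). The main new step is an exchange argument showing that the extreme ranks supply the curvature which the Wilcoxon loss lacks.

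Section 2 defines the estimator and states its error bound. Section 3 gives the lower bounds, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 The methodology

### 2.1 Background

For $z\in\mathbb R^n$, write $\|z\|_n=n^{-1/2}\|z\|_2$, and let $z_{(1)}\le\dots\le z_{(n)}$ be its ordered entries. Rank Lasso minimizes $D_W(Y-X\beta)+\lambda\|\beta\|_1$, where

$$D_W(z)=\frac1{n(n-1)}\sum_{i\ne j}|z_i-z_j|=\frac1n\sum_{i=1}^n\frac{2(2i-n-1)}{n-1}\,z_{(i)}.$$

Restriction (2) has a simple explanation. On a bounded orthogonal design, a $q$-sparse $\gamma$ can produce a vector $v=X\gamma$ that is concentrated on a fraction $1/q$ of the observations. Moving in this direction changes the loss by at most $D_W(v)\asymp q^{-1/2}\|v\|_n$. It can reduce the penalty by about $\sqrt{q\log p/n}\,\|v\|_n$. The penalty wins when (2) fails.

A remedy must make such concentrated vectors expensive. It must also keep the mean square of the scores bounded, because this quantity determines $\lambda$.

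### 2.2 The new method

Let

$$\varphi(u)=\frac{u^{-1/2}}{\log(eu^{-1/2})},\qquad 0<u\le1.$$

This function decreases strictly from $\infty$ to $\varphi(1)=1$. Moreover, $\sqrt u\,\varphi(u)$ is increasing and $\int_0^1\varphi^2=2$. Define the scores and the dispersion

$$a_i=\frac{2(2i-n-1)}{n-1}+\varphi\Big(\frac{n+1-i}n\Big)-\varphi\Big(\frac in\Big),\qquad D(z)=\frac1n\sum_{i=1}^na_iz_{(i)}.\tag{3}$$

The scores are strictly increasing, $a_{n+1-i}=-a_i$, and $\|a\|_n\le2+(2\int_0^1\varphi^2)^{1/2}=4$. By the rearrangement inequality, $nD(z)=\max_\pi\sum_ia_{\pi(i)}z_i$ over permutations $\pi$. Thus $D$ is a seminorm that vanishes on constant vectors.

Fix $c>1$ and $0<\alpha_0<1/2$. Let $(R_1,\dots,R_n)$ be a uniformly random permutation and put $S_n=n^{-1}\sum_ia_{R_i}x_i$. Let $\lambda^*$ be $c$ times the $(1-\alpha_0)$-quantile of $\|S_n\|_\infty$. It depends on the data only through $X$ and can be simulated. The new estimator is

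$$\widehat\beta\in\arg\min_\beta\big\{D(Y-X\beta)+\lambda^*\|\beta\|_1\big\}.\tag{4}$$

It is equivariant under rescaling of $Y$. Duality for the assignment problem gives

$$nD(z)=\min\Big\{\sum_i\xi_i+\sum_k\xi'_k:\ \xi_i+\xi'_k\ge a_kz_i\text{ for all }i,k\Big\}.$$

Hence (4) is a linear program with $O(n^2+p)$ constraints, as Rank Lasso is.

### 2.3 The $L_2$ error bound at nearly linear sparsity

Put $\bar c=(c+1)/(c-1)$. Let $\Gamma$ be the cone of vectors $\gamma\in\mathbb R^p$ such that $\|\gamma_{I^c}\|_1\le\bar c\|\gamma_I\|_1$ for some $I$ with $|I|\le q$. We use the first two conditions of Wang et al. (2020).

(C1) Each column of $X$ sums to zero, and $|x_{ij}|\le b_1$ for all $i,j$.

(C2) For some $b_2>0$, we have $\|X\gamma\|_n^2\ge b_2\|\gamma\|_2^2$ for all $\gamma\in\Gamma$.

Define

$$s=\frac{(1+\bar c)^2b_1^2}{b_2}\,q,\qquad\delta=\sqrt{\frac{s\log p}n}.$$

By the Cauchy–Schwarz inequality,

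$$\|X\gamma\|_\infty\le b_1\|\gamma\|_1\le\sqrt s\,\|X\gamma\|_n,\qquad\gamma\in\Gamma.\tag{5}$$

In particular, $s\ge1$. Let $\omega\in[1,\sqrt s]$ be any number such that

$$\frac1n\sum_{i=1}^n\min\big\{(x_i^\top\gamma)^2,\ \omega^2\|X\gamma\|_n^2\big\}\ge\frac12\|X\gamma\|_n^2,\qquad\gamma\in\Gamma.\tag{6}$$

This is not an additional assumption, because $\omega=\sqrt s$ always works by (5). Smaller values of $\omega$ describe better spread designs.

To measure the errors, let $H(t)=P(|\epsilon_1-\epsilon_2|\le t)$ and $H^{-1}(w)=\inf\{t\ge0:H(t)\ge w\}$. The function $J(w)=w\varphi(1-w)$ is an increasing bijection from $(0,1)$ onto $(0,\infty)$. Define

$$\sigma_F(x)=\sup\Big\{\frac{H^{-1}(w)}{J(w)}:\ 0<J(w)\le x\Big\},\qquad x>0.$$

The next two lemmas control the tuning parameter and this scale.

**Lemma 1.** *Under (C1) and (C2), if $p>(2/\alpha_0)^{1/3}$, then $0<\lambda^*\le16cb_1\sqrt{\log p/n}$.*

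**Lemma 2.** *(i) For every $F$ and $x$, $\sigma_F(x)$ is finite. If $x\le1/2$, then $\sigma_F(x)\le10H^{-1}(1/2)$.*

*(ii) If $\epsilon_1-\epsilon_2$ has a density that is at least $b_3$ on $\{|t|\le x/(2b_3)\}$, then $\sigma_F(x)\le1/(2b_3)$.*

*(iii) Suppose that $1-H(t)\le(b_0/t)^\nu$ for all $t>0$. For $x\ge1$, we have $\sigma_F(x)\le C_\nu b_0$ if $\nu>2$, and $\sigma_F(x)\le C_\nu b_0\,x^{2/\nu-1}\log^{2/\nu}(ex)$ if $0<\nu\le2$.*

We can now state the main result.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Put $K=C_0c$ and $\kappa=K\omega\delta$. Assume (C1), (C2), $p>(2/\alpha_0)^{1/3}$ and*

$$2K\delta\log(e\omega)\le1.\tag{7}$$

*Then, for every error distribution $F$, with probability at least $1-\alpha_0-p^{-2}$, every solution of (4) satisfies*

$$\|\widehat\beta-\beta_0\|_2\le\frac{\|X(\widehat\beta-\beta_0)\|_n}{\sqrt{b_2}}\le\frac{K(1+\bar c)b_1}{b_2}\,\sigma_F(\kappa)\sqrt{\frac{q\log p}n}.$$

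Taking $\omega=\sqrt s$ and applying Lemma 2(iii) gives explicit rates.

**Corollary 1.** *Assume (C1), (C2), $p>(2/\alpha_0)^{1/3}$, and $1-H(t)\le(b_0/t)^\nu$ for all $t>0$. Let $\kappa_0=\max\{1,q\sqrt{\log p/n}\}$. There is a constant $C$, depending only on $b_1,b_2,c,\nu$, such that if $n\ge Cq\log p\,\log^2(eq)$, then with probability at least $1-\alpha_0-p^{-2}$,*

$$\|\widehat\beta-\beta_0\|_2\le Cb_0\sqrt{\frac{q\log p}n}\times\begin{cases}1,&\nu>2,\\ \kappa_0^{2/\nu-1}\log^{2/\nu}(e\kappa_0),&0<\nu\le2.\end{cases}$$

When $\nu\le2$ and $q^2\log p\ge n$, this bound is at most of order

$$\frac1{\sqrt q}\Big(\frac{q^2\log p\,\log^2n}{n}\Big)^{1/\nu}.\tag{8}$$

**Remark 1.** With $\omega=\sqrt s$, Lemma 2(ii) recovers the bound of Wang et al. (2020), with the same probability and the same dependence on $b_1,b_2,b_3,c$. Their proof uses the density condition on an interval of length of order $cs\sqrt{\log p/n}/b_3$, as Lin et al. (2025) make explicit. Our interval and our bound differ from theirs only by numerical factors.

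**Remark 2.** Suppose that $n^{-1}\sum_i|x_i^\top\gamma|^3\le b_4\|X\gamma\|_n^3$ on $\Gamma$, a condition of the type used by Belloni and Chernozhukov (2011). Then (6) holds with $\omega=\min(2b_4,\sqrt s)$. For fixed $b_4$, Lemma 2(i) gives the Lasso rate for every $F$ once $q\log p/n$ is small. Thus Theorem 1 also recovers the known rate for well-spread designs.

**Remark 3.** For $\nu<2$ and $q^2\log p\ge n$, Corollary 1 inflates the Lasso rate by $(q^2/n)^{1/\nu-1/2}$, up to logarithms. The square-root Lasso and adaptive Huber bounds inflate it by $n^{1/\nu-1/2}$. The gain is $(n/q)^{2/\nu-1}$. For example, with Cauchy errors, $q=n^{0.6}$ and polynomial $p$, the bound (8) is $n^{-0.1}$ up to logarithms. None of the earlier bounds discussed in Section 1 gives consistency here under (C1) and (C2) alone.

## 3 Lower bounds for high-dimensional heavy-tailed data

### 3.1 Failure of the Wilcoxon scores

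Let $n=2^l$. Index the rows by $i\in\mathbb F_2^l$ and the columns by $j\in\mathbb F_2^l\setminus\{0\}$, and set $x_{ij}=(-1)^{i\cdot j}$. This Hadamard design has $p=n-1$ and satisfies (C1) and (C2) with $b_1=b_2=1$.

Let $A\cup\{0\}$ be a subspace with $q+1$ elements, where $0\notin A$. Its orthogonal complement $\Omega$ has $n/(q+1)$ elements. Orthogonality of characters gives

$$X^\top X=nI,\qquad XX^\top=nI-\mathbf 1\mathbf 1^\top,\qquad X\mathbf 1_A=(q+1)\mathbf 1_\Omega-\mathbf 1.\tag{9}$$

**Proposition 1.** *On this design, let $\beta_0=M\mathbf 1_A$ with $M>0$. If $\lambda q\ge4$, then for every error vector, every Wilcoxon Rank Lasso solution $\widetilde\beta$ satisfies $\|\widetilde\beta-\beta_0\|_2\ge\|\beta_0\|_2/4$. The simulated tuning parameter of Wang et al. (2020) satisfies $\lambda q\ge4$ whenever $q\ge4\sqrt n$.*

Since $M$ is arbitrary, no sharper analysis of the original estimator could yield Theorem 1.

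### 3.2 Convex losses with arbitrary tuning

The remaining results concern the following errors, which include Student's $t_\nu$ and the Cauchy distribution.

(T) The error density $f$ lies between two positive multiples of $(1+|t|)^{-1-\nu}$, where $0<\nu<2$.

**Theorem 2.** *Assume (T). There is an $\eta>0$, depending only on $f$, with the following property. On the design above, suppose that $h=(\eta q^2/n)^{1/\nu}\ge1$, and let $\beta_0=h\mathbf 1_A$. With probability at least $1/2$, simultaneously for all convex permutation invariant $\mathcal L:\mathbb R^n\to\mathbb R$ and all $\lambda>0$, every minimizer $\widetilde\beta$ of $\mathcal L(Y-X\beta)+\lambda\|\beta\|_1$ satisfies*

$$\|\widetilde\beta-\beta_0\|_2\ge\frac1{\sqrt{q+1}}\Big(\frac{\eta q^2}n\Big)^{1/\nu}.$$

This class contains Lasso, square-root Lasso, penalized Huber and quantile regression, and penalized rank regression with any nondecreasing scores. The loss and $\lambda$ may be chosen using the data, $F$ and $\beta_0$. The fixed choice (4) matches the resulting lower bound up to the logarithms in (8).

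### 3.3 Statistical query algorithms

The same exponent appears without convexity. A statistical query algorithm accesses the distribution of $(x,Y)$ by submitting functions $g$ with values in $[0,1]$. If $Eg=\mu$, a $\mathrm{VSTAT}(n)$ oracle may return any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$ (Feldman et al., 2017). This tolerance models the accuracy of $n$ observations.

**Theorem 3.** *Assume (T) and fix $d\ge1$. There is an $\eta>0$, depending only on $f$ and $d$, with the following property. Let $q\ge4$ be even, let $p\ge q^4$, and suppose that $h=\min\{(\eta q^2/n)^{1/\nu},q\}\ge1$. Take any possibly randomized algorithm that makes at most $p^d$ queries. Then there are a distribution of $x$ on $\{-1,1\}^p$ with mean zero and identity covariance, a $q$-sparse $\beta_0$, and a $\mathrm{VSTAT}(n)$ oracle for $Y=x^\top\beta_0+\epsilon$, with $\epsilon$ independent of $x$, for which the $L_2$ error is at least $h/(2\sqrt q)$ with probability at least $1/2$.*

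**Remark 4.** Independent bounded rows with identity covariance satisfy (C2) with a constant $b_2$ and high probability once $n\gtrsim q\log p\,\log^3(q\log p)$ (Rudelson and Zhou, 2013). Centering the columns changes the restricted eigenvalue by $O_P(q\log p/n)$. Corollary 1 therefore applies to samples from the distributions in Theorem 3. The two bounds agree up to logarithms whenever $h<q$, which includes every case in which (8) tends to zero.

## 4 Conclusions and discussions

One fixed change of scores extends Rank Lasso from square-root sparsity to nearly linear sparsity. The resulting estimator adapts to $q$, to the scale and tail index of the errors, and to the spread of the design.

Several limitations remain. The constant $C_0$ in our proof is large, and we have not studied numerical performance. We do not claim that the logarithms are sharp. In particular, the square-root Lasso bound can be better when the errors have exactly two moments, or when $q\log p$ is within a factor $\log^2q$ of $n$. Finally, Theorems 2 and 3 concern two classes of procedures. They are not minimax bounds over all estimators, and they do not prove hardness for every polynomial-time algorithm.

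## Appendix: Proofs

**Proof of Lemma 1.** The variable $nS_{nj}$ has the law of $\sum_ia_ix_{\pi(i)j}$ for a uniform permutation $\pi$. The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). Thus a product of nonnegative functions of distinct coordinates, all monotone in the same direction, has expectation at most the product of the expectations.

Write $a=a^+-a^-$. By (C1) and Hoeffding's lemma, for every real $t$,

$$E\exp\Big(t\sum_ia_i^\pm x_{\pi(i)j}\Big)\le\exp\big(t^2b_1^2\|a^\pm\|_2^2/2\big).$$

The Cauchy–Schwarz inequality gives $Ee^{tnS_{nj}}\le e^{16nt^2b_1^2}$. Therefore

$$P(\|S_n\|_\infty>x)\le2p\exp\{-nx^2/(64b_1^2)\}.$$

At $x=16b_1\sqrt{\log p/n}$ the right side is $2p^{-3}<\alpha_0$, which proves the upper bound.

By (C1) and (C2), there are $i,k$ with $x_{i1}\ne x_{k1}$. Exchanging $R_i$ and $R_k$ always changes $S_{n1}$. Hence $P(S_n=0)\le1/2<1-\alpha_0$, and $\lambda^*>0$. □

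**Proof of Lemma 2.** (i) For $t>0$, let $p_k=P\{kt\le\epsilon_1<(k+1)t\}$. For every integer $N\ge1$,

$$H(Nt)\le\sum_{|k-l|\le N}p_kp_l\le(2N+1)\sum_kp_k^2\le(2N+1)H(t).$$

Let $M=H^{-1}(1/2)$. For $0<t\le M$, the choice $N=\lceil M/t\rceil$ gives $H(t)\ge t/(10M)$. Hence $H^{-1}(w)\le10Mw$ for all $w\le1/2$; this is immediate when $w\ge1/10$ or $M=0$. Both claims follow, because $J(w)\ge w$ and $H^{-1}$ is bounded on $(0,J^{-1}(x)]$.

(ii) If $J(w)\le x$, then $w\le x$, and so $H^{-1}(w)\le w/(2b_3)\le J(w)/(2b_3)$.

(iii) We have $H^{-1}(1-u)\le b_0u^{-1/\nu}$. The proof of (i) handles $w\le1/2$. For $w>1/2$, put $t=(1-w)^{-1/2}$. Then

$$H^{-1}(w)/J(w)\le2b_0t^{2/\nu-1}\log(et).$$

This is bounded if $\nu>2$ and increasing in $t$ otherwise. Finally, $J(w)\le x$ implies $t/\log(et)\le2x$, and hence $t\le Cx\log(ex)$. □

The proof of Theorem 1 uses three further lemmas. The first is the exchange argument, and the other two are standard. Let $T_m(z)$ denote the sum of the $m$ largest entries of $z$, with $T_0=0$.

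**Lemma A.1.** *If $|I|=m$ and at most $m$ entries of $z$ exceed $t$, then*

$$T_m(z)-\sum_{i\in I}z_i\ge\sum_{i\notin I}(z_i-t)_+.$$

*Proof.* Let $G=\{i:z_i>t\}$. Since $|G|\le|I|$, we have $|G\setminus I|\le|I\setminus G|$. Replace $|G\setminus I|$ elements of $I\setminus G$ by the elements of $G\setminus I$. Each removed entry is at most $t$, and the new sum is at most $T_m(z)$. □

**Lemma A.2.** *Let $(g_i,L_i)$, $i\le N$, be independent, where $g_i$ is a random $L_i$-Lipschitz function with $g_i(0)=0$. Suppose that $EL_i^2\le\varsigma^2$ and $L_i^2\log p\le N\varsigma^2$. For fixed $w_i\in[-b,b]^p$, put*

$$Z=\sup_{\|\gamma\|_1\le\rho}\Big|\frac1N\sum_i\{g_i(w_i^\top\gamma)-Eg_i(w_i^\top\gamma)\}\Big|,\qquad\Delta=\frac{4\rho b\varsigma}{\sqrt{N\log p}}.$$

*For $p\ge2$, we have $Ee^{Z/\Delta}\le2p^2$. Consequently, $Z\le28\rho b\varsigma\sqrt{\log p/N}$ with probability at least $1-p^{-2}/4$.*

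*Proof.* Let $e_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor two inside a convex increasing function. Applying contraction conditionally on the $(g_i,L_i)$ gives

$$Ee^{Z/\Delta}\le E\exp\Big\{\frac{4\rho}{N\Delta}\max_j\Big|\sum_ie_iL_iw_{ij}\Big|\Big\}\le2p\prod_iE\cosh\Big(\frac{L_i}\varsigma\sqrt{\frac{\log p}N}\Big).$$

Since $\cosh t\le1+t^2$ for $|t|\le1$, the product is at most $p$. Markov's inequality gives $P(Z>7\Delta\log p)\le2p^{-5}\le p^{-2}/4$. □

**Lemma A.3** (cf. Wellner, 1978). *Let $U_1,\dots,U_n$ be independent uniforms on $(0,1)$, and let $N(u)=\#\{i:U_i\le u\}$. For $u_0>0$, the probability that $N(u)<nu/2$ for some $u\in[u_0,1]$ is at most $e^{-nu_0/8}$. The same bound holds for $N(u)>2nu$.*

*Proof.* The process $N(u)/u$ is a martingale as $u$ decreases. Apply Doob's inequality to its exponentials. The two probabilities are then bounded by the Chernoff bounds for $N(u_0)$, which are at most $e^{-nu_0/8}$ and $e^{-nu_0/3}$. □

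**Proof of Theorem 1.** Fix $\sigma>\sigma_F(\kappa)$, and put

$$r=K\sigma\delta,\qquad\tau=\omega r=\kappa\sigma,\qquad\widehat\gamma=\widehat\beta-\beta_0.$$

It suffices to prove $\|X\widehat\gamma\|_n\le r$ with the stated probability, since we may then let $\sigma$ decrease to $\sigma_F(\kappa)$.

For $0<y\le\kappa$ and $w=J^{-1}(y)$, the definition of $\sigma_F$ gives $H(\sigma y)\ge w$. If $w\le1/2$, then $y\le w\varphi(1/2)\le2w$. In all cases, $y\le\varphi(1-w)$. Together with the monotonicity of $H$, these facts give

$$H(t)\ge\frac{\min(t,\sigma,\tau)}{2\sigma}\quad(t\ge0),\qquad1-H(\sigma y)\le\varphi^{-1}(y)\quad(1\le y\le\kappa).\tag{10}$$

Represent the errors as $\epsilon_i=F^{-1}(U_i)$ with independent uniforms $U_i$, and let $R_i$ be the rank of $U_i$. These ranks form a uniform permutation and order the errors correctly, even when there are ties. Because $D$ ignores constants, we may assume $F^{-1}(1/2)=0$. Then, for $t\ge0$ and either sign,

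$$P(\pm\epsilon_1>t)\le2P\{\pm(\epsilon_1-\epsilon_2)>t\}=1-H(t).\tag{11}$$

*Step 1: localization.* Define

$$B(v)=D(\epsilon-v)-\frac1n\sum_ia_{R_i}(\epsilon_i-v_i).$$

This function is convex and nonnegative, and $B(0)=0$. Also,

$$D(\epsilon-X\gamma)-D(\epsilon)=B(X\gamma)-S_n^\top\gamma.$$

Let $A$ be the support of $\beta_0$. The event $c\|S_n\|_\infty\le\lambda^*$ has probability at least $1-\alpha_0$. On this event, optimality of $\widehat\beta$ gives

$$0\le B(X\widehat\gamma)\le\lambda^*\big(c^{-1}\|\widehat\gamma\|_1+\|\widehat\gamma_A\|_1-\|\widehat\gamma_{A^c}\|_1\big).$$

Hence $\widehat\gamma\in\Gamma$. Lemma 1 and (5) then give $B(X\widehat\gamma)\le32c\delta\|X\widehat\gamma\|_n$.

Let $\mathcal V=\{X\gamma:\gamma\in\Gamma,\ \|X\gamma\|_n=r\}$. If $\|X\widehat\gamma\|_n>r$, rescaling and convexity produce a $v\in\mathcal V$ with $B(v)\le32c\delta r$. It is therefore enough to show that, with probability at least $1-p^{-2}$,

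$$\inf_{v\in\mathcal V}B(v)>32c\delta r.\tag{12}$$

For $v=X\gamma\in\mathcal V$, put $t_i=|v_i|\wedge\tau$. By (5) and (6),

$$\|\gamma\|_1\le\rho:=\frac{\sqrt s\,r}{b_1},\qquad\frac1n\sum_it_i^2\ge\frac{r^2}2.$$

Split $B=B_W+B_T$ according to the Wilcoxon term and the two $\varphi$ terms in (3).

*Step 2: the Wilcoxon term controls small coordinates.* With $\zeta_{ij}=\epsilon_i-\epsilon_j$,

$$B_W(v)=\frac1{n(n-1)}\sum_{i\ne j}g_{ij}(v_i-v_j),\qquad g_{ij}(t)=|\zeta_{ij}-t|-|\zeta_{ij}|+t\,\mathrm{sign}(U_i-U_j).$$

Each $g_{ij}$ is 2-Lipschitz and vanishes at zero. By the symmetry of $\zeta_{ij}$,

$$Eg_{ij}(t)=E(|t|-|\zeta_{ij}|)_+=\int_0^{|t|}H(x)\,dx=:G(t).$$

The function $G$ is convex, and $\sum_jv_j=0$. Jensen's inequality and (10) give

$$EB_W(v)\ge\frac1{n^2}\sum_{i,j}G(v_i-v_j)\ge\frac1n\sum_iG(v_i)\ge\frac1{4\sigma n}\sum_i(t_i\wedge\sigma)^2.$$

Let $N=\lfloor n/2\rfloor\ge n/3$. Then $B_W(v)$ is the average, over all permutations $\pi$, of the mean of the $N$ independent terms indexed by the pairs $(\pi(2k-1),\pi(2k))$. Apply Lemma A.2 to each such mean, with $L_i=\varsigma=2$ and $b=2b_1$. Its hypothesis holds because $\log p\le n\delta^2\le N$ by (7). By convexity, the exponential moment bound passes to the average over $\pi$. Since $112\sqrt3<194$, with probability at least $1-p^{-2}/4$,

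$$B_W(v)\ge\frac1{4\sigma n}\sum_i(t_i\wedge\sigma)^2-194\delta r\qquad\text{for all }v\in\mathcal V.\tag{13}$$

*Step 3: the extreme ranks control large coordinates.* Put $z=\epsilon-v$. For $y>1$, let

$$u=\varphi^{-1}(y),\qquad m=\lfloor nu\rfloor,\qquad I^+=\{i:R_i>n-m\},\qquad I^-=\{i:R_i\le m\}.$$

Write $\varphi(k/n)=\int_0^\infty1\{y\le\varphi(k/n)\}\,dy$. The values $y\le1$ contribute nothing to $B_T$, so

$$nB_T(v)=\int_1^\infty\Big[\Big\{T_m(z)-\sum_{i\in I^+}z_i\Big\}+\Big\{T_m(-z)-\sum_{i\in I^-}(-z_i)\Big\}\Big]dy.\tag{14}$$

Both terms in braces are nonnegative.

Let $\mathcal E$ be the event that, for all $w\in[1/(16\omega^2),1]$, both $\#\{i:U_i\le w\}$ and $\#\{i:U_i\ge1-w\}$ lie in $[nw/2,2nw]$. By Lemma A.3 and (7),

$$P(\mathcal E^c)\le4e^{-n/(128s)}\le4p^{-K^2/32}\le p^{-2}/2,$$

provided $K^2\ge160$. Work on $\mathcal E$, and fix $v\in\mathcal V$ and $1<y\le\kappa/9$.

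We first count the large entries of $v$. Condition (7) says that $\varphi(\omega^{-2})\ge2\kappa$, so $u\ge\omega^{-2}$. Consequently, $y\sqrt u\ge1/\log(e\omega)\ge2K\delta$, and

$$\#\{i:|v_i|>\sigma y\}\le nK^2\delta^2/y^2\le nu/4.$$

Next we count the large errors. Since $\varphi(u/16)\le4y\le\kappa$, relations (10) and (11) give $P(\pm\epsilon_1>4\sigma y)\le u/16$. Therefore

$$|\epsilon_i|>4\sigma y\quad\Longrightarrow\quad\min(U_i,1-U_i)\le u/16.\tag{15}$$

On $\mathcal E$, this happens for at most $nu/4$ indices. The number of indices with $|z_i|>5\sigma y$ is thus an integer no larger than $nu/2$, and so is at most $m$. By Lemma A.1, the integrand in (14) is at least

$$\sum_{i\notin I^+\cup I^-}(|z_i|-5\sigma y)_+.$$

The variables $V_i=2\min(U_i,1-U_i)$ are independent uniforms. Suppose $y>2\varphi(V_i)$. Since $2\varphi(V_i)\ge\varphi(V_i/4)$, we get $2u<U_i<1-2u$. On $\mathcal E$, at least $nu$ of the $U_j$ lie on each side of $U_i$, so $i\notin I^+\cup I^-$. Also, $|\epsilon_i|\le4\sigma y$ by (15). The integrand in (14) is therefore at least

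$$\sum_i(t_i-9\sigma y)_+\,1\{y>2\varphi(V_i)\}.$$

This remains true for $y>\kappa/9$, where the sum is zero because $t_i\le\kappa\sigma$. Put $W_i=18\sigma\varphi(V_i)$. Integrating over $y$ gives, on $\mathcal E$,

$$B_T(v)\ge\frac1{18\sigma n}\sum_i(t_i-W_i)_+^2\qquad\text{for all }v\in\mathcal V.\tag{16}$$

*Step 4: concentration of the lower bound.* Consider

$$g_i(t)=\frac{\{(|t|\wedge\tau)-W_i\}_+^2-(|t|\wedge\tau)^2}{18\sigma}.$$

This function vanishes at zero and has Lipschitz constant $L_i=\min\{2\varphi(V_i),\kappa/9\}$. Thus $EL_i^2\le8$. By (7), $\kappa\le\sqrt s$, and so $L_i^2\log p\le n$. Lemma A.2 applies with $N=n$, $b=b_1$ and $\varsigma=3$.

The term subtracted in $g_i$ is deterministic. Moreover, $EW_i\le18\sqrt2\,\sigma\le26\sigma$, so Jensen's inequality gives $E(t_i-W_i)_+^2\ge(t_i-26\sigma)_+^2$. Hence, with probability at least $1-p^{-2}/4$, the right side of (16) is at least

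$$\frac1{18\sigma n}\sum_i(t_i-26\sigma)_+^2-84\delta r\qquad\text{for all }v\in\mathcal V.\tag{17}$$

*Step 5: conclusion.* Let $c_1=104^{-2}$. Treating $t\le52\sigma$ and $t>52\sigma$ separately shows that

$$\frac{(t\wedge\sigma)^2}4+\frac{(t-26\sigma)_+^2}{18}\ge c_1t^2,\qquad t\ge0.$$

The events in Steps 2–4 hold together with probability at least $1-p^{-2}$. On their intersection, (13), (16) and (17) give

$$B(v)\ge\frac{c_1r^2}{2\sigma}-278\delta r=\Big(\frac{c_1K}2-278\Big)\delta r,\qquad v\in\mathcal V.$$

Any $C_0>620/c_1$ yields (12). □

**Proof of Proposition 1.** Let $m=|\Omega|$. By (9),

$$D_W(X\beta_0)=\frac{2M(q+1)m(n-m)}{n(n-1)}\le2M.$$

Put $\gamma=\widetilde\beta-\beta_0$, and compare the objective at $\widetilde\beta$ with the objective at $\gamma$. The triangle inequality for $D_W$ gives

$$\lambda(Mq-2\|\gamma_A\|_1)\le\lambda(\|\widetilde\beta\|_1-\|\gamma\|_1)\le D_W(X\beta_0)\le2M.$$

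If $\lambda q\ge4$, then $\|\gamma_A\|_1\ge Mq/4$, and hence $\|\gamma\|_2\ge M\sqrt q/4$.

For the last claim, (9) implies $\|X^\top\xi\|_\infty\ge\|\xi\|_2$ for every centered vector $\xi$. The Wilcoxon scores are centered and have mean square $4(n+1)/\{3(n-1)\}\ge1$. Every simulated gradient therefore has sup-norm at least $n^{-1/2}$, and so $\lambda\ge n^{-1/2}$. □

**Proof of Theorem 2.** Let $m=n/(q+1)$ and $\bar F=1-F$. By Lemma A.3 with $u_0=16/n$ and Markov's inequality, the following hold together with probability at least $1-e^{-2}-1/4>1/2$:

$$\#\{i:\epsilon_i>t\}\ge n\bar F(t)/2-8\ \text{ for all }t,\qquad\sum_{i\in\Omega}|\epsilon_i|^{\nu/2}\le4mE|\epsilon_1|^{\nu/2}.\tag{18}$$

The last moment is finite by (T). On this event, suppose that some minimizer has $\|\widetilde\beta-\beta_0\|_2<h/\sqrt{q+1}$. Put $v=X(\widetilde\beta-\beta_0)$ and $z=\epsilon-v$. Then $\|v\|_2^2\le mh^2$, and $\widetilde\beta_j>0$ for all $j\in A$.

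Optimality provides a $g\in\partial\mathcal L(z)$ with $\|X^\top g\|_\infty\le\lambda$ and $(X^\top g)_j=\lambda$ for $j\in A$. Let $\xi$ be $g$ minus its average, so that $X^\top\xi=X^\top g$. By (9),

$$\|\xi\|_2\le\lambda,\qquad\sum_{i\in\Omega}\xi_i=\frac{q\lambda}{q+1}\ge\frac\lambda2.\tag{19}$$

Exchanging $z_i$ and $z_j$ leaves $\mathcal L$ unchanged. The subgradient inequality therefore shows that $z_j>z_i$ implies $\xi_j\ge\xi_i$.

By (T), there is a $c'>0$ such that $\bar F(2t)\ge4c't^{-\nu}$ for $t\ge1$. For $t\ge h$,

$$\#\{j:|v_j|>t\}\le mh^2/t^2\le mh^\nu t^{-\nu}\le\eta nt^{-\nu}.$$

If $\eta\le c'$, then (18) gives $\#\{j:z_j>t\}\ge c'nt^{-\nu}-8$ for $t\ge h$.

Apply this with $t_i=h+|\epsilon_i|+|v_i|\ge z_i$. Counting $i$ itself, at least $c'nt_i^{-\nu}/8$ entries of $\xi$ are as large as $\xi_i$. Since $\|\xi\|_2\le\lambda$, it follows that $\xi_i\le\lambda\{8t_i^\nu/(c'n)\}^{1/2}$.

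Subadditivity of $t\mapsto t^{\nu/2}$, Jensen's inequality for the $|v_i|$, (18) and $h\ge1$ give $\sum_{i\in\Omega}t_i^{\nu/2}\le Cmh^{\nu/2}$. Thus

$$\sum_{i\in\Omega}\xi_i\le C'\lambda\,\frac{mh^{\nu/2}}{\sqrt n}\le C'\lambda\sqrt\eta,$$

where $C$ and $C'$ depend only on $f$. For small $\eta$, this contradicts (19). □

**Proof of Theorem 3.** Throughout, $C$ denotes constants that depend only on $f$.

*Step 1: the alternatives.* For each $q$-subset $A$ of $\{1,\dots,p\}$, define $P_A$ as follows. Put $\theta=3/(q+2)$. With probability $1-\theta$, set $T=q/2$; otherwise draw $T$ uniformly from $\{0,\dots,q\}$. Draw $x_A$ uniformly among sign vectors with $T$ positive entries, and let the other coordinates be independent random signs. The vector $x$ is centered, and $E(\sum_{j\in A}x_j)^2=\theta q(q+2)/3=q$. By exchangeability within $A$, its covariance is the identity.

Set $\beta_A=(h/q)\mathbf 1_A$ and $Y=x^\top\beta_A+\epsilon$. Under the reference law $P_0$, let $x$ be uniform on $\{-1,1\}^p$ and let $Y\sim f$ be independent of $x$. Write $\ell_A=dP_A/dP_0$.

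*Step 2: pairwise correlations.* Let $O=A\cap A'$ and $j=|O|$. The pair $(x_O,Y)$ has the same likelihood ratio $\ell$ under $P_A$ and $P_{A'}$. Conditioning on this pair gives

$$\chi(A,A'):=E_0(\ell_A-1)(\ell_{A'}-1)=E_0(\ell-1)^2.$$

Write $\ell=(1-\theta)\ell'+\theta\ell''$ according to the two components of the mixture.

In the first component, $Y=\epsilon$, and $x_O$ is sampled without replacement from a balanced set of signs. If $j^2\le q$, then $\ell'=\prod_{i=0}^{j-1}(1+e_i)$ with $|e_i|\le i/(q-i)\le2i/q$. Hence $|\ell'-1|\le2j^2/q$. If $j^2>q$, then $E_0(\ell'-1)^2\le2^j\le2^jj^4/q^2$. In both cases,

$$E_0(\ell'-1)^2\le C4^j/q^2.$$

In the second component, the density $f_h$ of $Y$ is an average of $q+1$ translates of $f$. The shifts lie in $[-h,h]$ and have spacing $2h/q\le2$. By (T), $f_h\le C/h$ everywhere, and $f_h(y)\le Cf(y)$ for $|y|>2h$. Since $f(y)\ge h^{-1-\nu}/C$ for $|y|\le2h$, we have $f_h/f\le Ch^\nu$. It follows that $\ell''\le C2^jh^\nu$, and so $E_0(\ell''-1)^2\le C2^jh^\nu$.

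Combining the two components gives

$$\chi(A,A')\le C4^jh^\nu/q^2\le C\eta4^j/n.\tag{20}$$

*Step 3: average correlations.* For independent uniform $A$ and $A'$, the overlap $j$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Thus $Ep^{j/2}\le\exp(q^2/\sqrt p)\le e$.

Put $k=\frac14\log_2p\ge1$, so that $4^k=\sqrt p$. Let $\mathcal B$ be a family containing a fraction at least $p^{-d-1}$ of all $q$-subsets. By Jensen's inequality, the average of $4^j$ over $\mathcal B\times\mathcal B$ is at most

$$(ep^{2d+2})^{1/k}\le e\,16^{2d+2}.$$

By (20), we can choose $\eta$ so that the average of $\chi$ over every such $\mathcal B\times\mathcal B$ is at most $1/(4n)$.

*Step 4: the oracle.* Let a query have means $\mu_0$ under $P_0$ and $\mu_A$ under $P_A$. Put $\Delta_0=\sqrt{\mu_0(1-\mu_0)/(4n)}$. By the Cauchy–Schwarz inequality, the average of $\mu_A-\mu_0$ over any family as in Step 3 has absolute value at most $\Delta_0$. Considering the two signs separately shows that $\Delta:=|\mu_A-\mu_0|\le\Delta_0$ for all but a fraction $2p^{-d-1}$ of the sets $A$.

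For these sets, $4n\Delta^2\le\mu_A(1-\mu_A)+\Delta$. Hence either $\Delta\le1/n$ or $3n\Delta^2\le\mu_A(1-\mu_A)$. In both cases $\mu_0$ is a permitted answer under $P_A$.

Let the oracle answer $\mu_0$ whenever it may, and fix the internal randomness of the algorithm. For all but a fraction $2/p$ of the sets $A$, the algorithm receives the same answers as under $P_0$ and returns the same vector $\widetilde\beta$. Any two sets satisfying $\|\widetilde\beta-\beta_A\|_2<h/(2\sqrt q)$ must intersect, so these sets form a fraction at most $q^2/p$. The success probability averaged over $A$ is therefore at most $(2+q^2)/p<1/2$. Some $A$ has success probability no larger than this average. □
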